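# Sharp Backward Error Bounds for the Tensor Dixon Resultant and Operator Determinants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor Dixon resultant of Graf and Townsend turns a polynomial multiparameter eigenvalue problem (PMEP) in $d$ variables into a univariate polynomial eigenvalue problem. We determine how much accuracy this step can cost. For a normalized PMEP with $n\times n$ coefficients, every finite eigenvalue of an $\varepsilon$-perturbation of the resultant is the last coordinate of an exact solution of a PMEP at distance at most
$$C\min\{n^{(d-1)/(2d)}\varepsilon^{1/d},\ \varepsilon^{1/(2d-1)}\}.$$
The other coordinates of that solution may be infinite. The constant is explicit and depends only on $d$ and the degrees, and no genericity is assumed. For all $n\ge 4d^2$ and small $\varepsilon$, the bound is attained up to such a constant. The same holds for the operator determinants method. When the resultant is singular, we show that a regularization cannot miss an isolated cluster of solutions if its residual is below an explicit threshold. Generic nonsingularity of the resultant in every dimension, conjectured by Graf and Townsend, also follows.

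## 1. Introduction

Models of aeroelastic flutter, guided waves, and systems with delay lead to polynomial multiparameter eigenvalue problems (see [8] and its references). Here $d\ge2$, and one seeks $z\in\mathbb C^d$ and nonzero vectors $v_i$ with
$$P_i(z)v_i=0,\qquad 1\le i\le d, \tag{1}$$
where $P_i$ is an $n_i\times n_i$ matrix polynomial of degree at most $\tau_k$ in $z_k$, and $\tau_k\ge1$.

Graf and Townsend [8] solve (1) globally by hiding $y=z_d$ and forming a univariate matrix polynomial $R(y)$, the tensor Dixon resultant. Their construction extends both the scalar Dixon resultant and Atkinson's operator determinants [1]. They show that each solution gives an eigenvalue of $R$. They prove that $R$ is generically nonsingular for $d\le3$, check this symbolically for $d\le10$, and conjecture it for all $d$.

The accuracy of the method is supported by experiments, while the theory for methods of this kind points the other way. Both the scalar Dixon resultant [15] and operator determinants [7] can raise a condition number to the $d$th power. These are first-order statements about simple solutions. They do not say whether a perturbation of a given size can do more damage, or what a computed eigenvalue means near a multiple solution or a large cluster.

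We answer both questions by comparing $\sigma_{\min}(R(y))$ with the backward error $\eta(y)$ of $y$ in the original problem. For normalized problems with $n_i\le n$ and $|y|\le1$, Theorem 1 gives
$$c\,\frac{\eta(y)^d}{\min\{\sqrt n,\ 1/\eta(y)\}^{d-1}}\ \le\ \sigma_{\min}(R(y))\ \le\ C\,\eta(y), \tag{2}$$
with constants depending only on $d$ and the degrees. Theorem 3 shows that the lower bound is sharp for every $n\ge4d^2$.

Thus, for fixed matrix size, the conversion can divide the number of correct digits in the backward error by $d$, and no more. Uniformly in the size, the factor is exactly $2d-1$. Size-independent bounds are the relevant ones when the matrices come from refining a discretization. The exponent $2d-1$ does not appear in the condition number formulas.

If $R$ is a singular matrix polynomial, as often happens in applications, then $\eta\equiv0$ and (2) says nothing. Theorem 2 treats this case. It gives an explicit condition under which a projected or perturbed resultant retains an isolated cluster of solutions, with multiplicity. It allows positive-dimensional solution sets elsewhere.

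### 1.1. The Backward Error of a PMEP

Write $m=d-1$ and $z=(x,y)$ with $x\in\mathbb C^m$. Let $\tau=(\tau_1,\dots,\tau_d)$ and $\tau'=(\tau_1,\dots,\tau_m)$. For a multi-index $a$, let $\Phi_a$ be the column vector of all monomials with exponents between $0$ and $a$. Norms of vectors and matrices are Euclidean and spectral. The norm of a matrix polynomial is the norm of the block row of its coefficients. We normalize so that $\|P_i\|\le1$.

The smallest perturbation of $P_i$ that makes $P_i(z)$ singular has norm
$$\sigma_i(z)=\sigma_{\min}(P_i(z))/\|\Phi_\tau(z)\|$$
(compare [11]). Let $\mathbb X_r$ be the product of $r$ Riemann spheres. Reversing the polynomials in the appropriate variables extends $\sigma_i$ to a Lipschitz function on $\mathbb X_d$. A *solution* is a common zero of the $\sigma_i$. We define
$$\eta(y)=\min_{x\in\mathbb X_m}\ \max_{1\le i\le d}\sigma_i(x,y).$$
This is the distance to the nearest PMEP that has a solution with last coordinate $y$.

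We use the same notation for systems in fewer variables. In particular, $d$ matrix polynomials $Q_i$ in the $m$ variables $x$ have $\eta(Q)=\min_x\max_i\sigma_i(x)$. With $b(y)=\|\Phi_{\tau_d}(y)\|$, the system $Q_i=P_i(\cdot,y)/b(y)$ satisfies $\|Q_i\|\le1$ and $\eta(Q)=\eta(y)$.

### 1.2. Structure of the Paper

Section 2 recalls the resultant and the earlier work that we build on. Section 3 proves a bound for sums of matrix residues, which is the main tool. We apply it to the smallest singular value of the resultant in Section 4 and to singular resultants in Section 5. Section 6 constructs the worst-case examples.

## 2. Background

### 2.1. The Tensor Dixon Resultant

Let $Q_1,\dots,Q_d$ have multidegree at most $\tau'$ in $x$. Write $\det_\otimes$ for the block determinant whose terms are Kronecker products taken in row order. It is multilinear and alternating in the columns. Put $z^{(j)}=(t_1,\dots,t_j,s_{j+1},\dots,s_m)$. The Dixon function $f$ and the Dixon matrix $D(Q)$ are defined by
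$$f(s,t)=\frac{\det_\otimes\big[Q_i(z^{(j)})\big]_{1\le i\le d,\ 0\le j\le m}}{\prod_k(s_k-t_k)}=(\Phi_\beta(t)\otimes I)^{\top}D(Q)\,(\Phi_\alpha(s)\otimes I),$$
where $\alpha_k=k\tau_k-1$ and $\beta_k=(d-k)\tau_k-1$. The matrix $D(Q)$ is square, of size $m!\,\tau_1\cdots\tau_m\,n_1\cdots n_d$. The resultant of [8] is $R(y)=D(P(\cdot,y))$, which has degree at most $d\tau_d$.

Let $H_{ik}=(Q_i(z^{(k-1)})-Q_i(z^{(k)}))/(s_k-t_k)$. Subtracting adjacent columns gives
$$f=(-1)^m\det{}_\otimes[\,Q_i(s),H_{i1},\dots,H_{im}\,]_i,\qquad \sum_k(s_k-t_k)H_{ik}=Q_i(s)-Q_i(t). \tag{3}$$
Moreover $H_{ik}(s,s)=\partial_kQ_i(s)$. By the second identity in (3), the first column can be replaced by $Q_i(t)$. Hence, if all the $Q_i(x)$ have right and left null vectors $v_i$ and $w_i$, then
$$D(Q)\,(\Phi_\alpha(x)\otimes v_1\otimes\cdots\otimes v_d)=0,\qquad (\Phi_\beta(x)\otimes w_1\otimes\cdots\otimes w_d)^\top D(Q)=0. \tag{4}$$

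### 2.2. Earlier Results on Exactness and Accuracy

For scalar polynomials, the exactness of such formulas belongs to the theory of multigraded resultants [5, 19]. For two univariate matrix polynomials it is due to Heinig [10]. Scalar division estimates with a power of $\max_i|Q_i|$ go back to Skoda [17], and a quadratic estimate for the univariate Bézout equation is given in [6].

The simplest matrix case of (2) compares $\operatorname{sep}(A,B)$ with the pseudospectral separation $\operatorname{sep}_\lambda(A,B)$ of Varah [18] and Demmel [4]. Contour integration gives a lower bound for $\operatorname{sep}$ that involves the length of a separating curve [2, Appendix]. Our proof replaces the curve by a cutoff function, as in the theory of residue currents [16]. As in Skoda's work, a curvature form controls the resulting integral. Here that form comes from a regularized determinant, and its total mass is a Bézout number.

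### 2.3. Systems in General Position

Consider $r$ matrix polynomials $Q_i$ in $r$ variables, of multidegree at most $(\tau_1,\dots,\tau_r)$. A finite solution $x$ is *simple* if it is a nondegenerate zero of $(\det Q_1,\dots,\det Q_r)$. In that case $\operatorname{adj}Q_i(x)$ is a nonzero multiple of $v_iw_i^\top$, where $v_i,w_i$ are right and left null vectors, and
$$J(x)=\big[w_i^\top\partial_kQ_i(x)v_i\big]_{i,k}$$
is invertible. By Jacobi's formula,
$$\mathcal R(x):=\frac{v_1w_1^\top\otimes\cdots\otimes v_rw_r^\top}{\det J(x)}=\frac{\operatorname{adj}Q_1(x)\otimes\cdots\otimes\operatorname{adj}Q_r(x)}{\det[\partial_k\det Q_i(x)]}. \tag{5}$$
This is the matrix Grothendieck residue used in the contour method of [9].

We say that the system is in *general position* if all its solutions are finite and simple and have distinct last coordinates. By the multihomogeneous Bézout theorem, it then has $r!\prod_k\tau_k\prod_in_i$ solutions.

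**Proposition 1.** *Outside a proper algebraic set of systems, all solutions are finite and simple. Systems in general position are dense.*

*Proof.* The variety of pairs (system, solution) fibers over $\mathbb X_r$. Its fibers are products of determinantal hypersurfaces and affine spaces. It is therefore irreducible, with the same dimension as the space of systems. Pairs with an infinite or nonsimple solution form a closed subset, which is proper because of the example $Q_i=\operatorname{diag}(x_i,1,\dots,1)$. The projection of this subset has smaller dimension than the space of systems.

Now suppose that two simple solutions $x\neq x'$ share their last coordinate. Choose an affine function $g$ with $g(x)=1$ and $g(x')=0$. Take unit null vectors at $x$ and add $t\,J(x)_{ir}\,g\,\bar w_iv_i^*$ to $Q_i$. Then $x'$ stays fixed and $x$ moves with velocity $-e_r$. Finitely many small steps of this kind separate all last coordinates. ∎

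## 3. A Bound for Sums of Residues

Individual residues (5) can be arbitrarily large. We show that their sum over a pseudospectral component is controlled. In this section there are $r$ equations in $r$ variables, with $\|Q_i\|\le1$, and $\Phi=\Phi_{(\tau_1,\dots,\tau_r)}$. We fix $\delta>0$ and put
$$\nu_i=\min\{n_i,\delta^{-2}\},\qquad \vartheta_i=\arctan(\sigma_i/\delta).$$
The first step limits the oscillation of the smallest singular values.

**Proposition 2.** *With $dV$ denoting Lebesgue measure,*
$$\frac1{\pi^r}\int_{\mathbb C^r}\Big|\det\Big[\frac{\partial\vartheta_i}{\partial\bar x_k}\Big]\Big|^2dV\ \le\ 4^{-r}\,r!\prod_k\tau_k\prod_i\nu_i .$$

*Proof.* Fix $i$ and drop it from the notation. The matrix polynomial
$$S(x)=\begin{bmatrix}Q(x)\\ \delta\,\Phi(x)\otimes I_n\end{bmatrix}$$
has full column rank everywhere, also after reversal in any variables. Let $\Pi$ be the orthogonal projector onto its range, and let $\psi=\log\det(S^*S)$. Write $S_\xi$ for the derivative in a direction $\xi\in\mathbb C^r$. Differentiating twice gives the Levi form
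$$\mathcal L_\psi(\xi):=\sum_{j,k}\frac{\partial^2\psi}{\partial x_j\partial\bar x_k}\,\xi_j\bar\xi_k=\big\|(I-\Pi)S_\xi(S^*S)^{-1/2}\big\|_F^2 . \tag{6}$$

The number $\vartheta(x)$ is the smallest angle between the range of $S(x)$ and the fixed subspace of vectors whose top block is zero. Let the unit vector $u=S(x)a$ attain this angle. For real $t$, the range of $S(x+t\xi)$ contains
$$S(x+t\xi)(a-tS^{+}S_\xi a)=u+t(I-\Pi)S_\xi a+O(t^2),$$
where $S^+$ is the pseudoinverse at $x$. By (6), this vector makes an angle of at most $|t|\mathcal L_\psi(\xi)^{1/2}+O(t^2)$ with $u$. Thus $|d\vartheta(\xi)|\le\mathcal L_\psi(\xi)^{1/2}$ wherever $\vartheta$ is differentiable, which is almost everywhere. Since $d\vartheta(\xi)=2\operatorname{Re}\partial\vartheta(\xi)$, varying the phase of $\xi$ yields
$$4|\partial\vartheta(\xi)|^2\le\mathcal L_\psi(\xi). \tag{7}$$

The inequality (7) also holds with $\psi=\delta^{-2}\log\|\Phi\|^2$. Indeed, formula (6) with $\Phi$ in place of $S$ shows that the unit vector $\Phi/\|\Phi\|$ moves, modulo phase, at speed $\mathcal L_{\log\|\Phi\|^2}(\xi)^{1/2}$. The function $\sigma$ is 1-Lipschitz in this vector because $\|Q\|\le1$, and $|d\vartheta|\le|d\sigma|/\delta$.

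For either choice, $\omega=\frac{\mathrm i}{2\pi}\partial\bar\partial\psi$ extends to a smooth closed semipositive form on $\mathbb X_r$. Let $\mathsf h$ be the first Chern class of $\mathcal O(\tau_1,\dots,\tau_r)$. The class of $\omega$ is $n\mathsf h$ for the first choice and $\delta^{-2}\mathsf h$ for the second. For each $i$ choose the smaller, so that $\omega_i$ has class $\nu_i\mathsf h$ and
$$0\le\tfrac{\mathrm i}{2\pi}\partial\vartheta_i\wedge\bar\partial\vartheta_i\le\tfrac14\omega_i\quad\text{almost everywhere}.$$
Wedge products preserve inequalities between semipositive $(1,1)$-forms. The integral in the statement is therefore
$$\int\bigwedge_i\tfrac{\mathrm i}{2\pi}\partial\vartheta_i\wedge\bar\partial\vartheta_i\ \le\ 4^{-r}\int_{\mathbb X_r}\omega_1\wedge\cdots\wedge\omega_r=4^{-r}\,r!\prod_k\tau_k\prod_i\nu_i.\qquad∎$$

We now write a sum of residues as an integral to which Proposition 2 applies.

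**Proposition 3.** *Let $Q$ be in general position, and let $K$ be a union of connected components of $\{x\in\mathbb X_r:\max_i\sigma_i(x)<\delta\}$. Let $F$ be a holomorphic matrix function on $K\cap\mathbb C^r$ with $\|F(x)\|=O\big(\prod_k(1+|x_k|)^{r\tau_k-2}\big)$. Then, summing over the solutions in $K$,*
$$\Big\|\sum_xF(x)\otimes\mathcal R(x)\Big\|\le\Big(\frac3{2\delta}\Big)^{r}\Big(r!\prod_k\tau_k\prod_i\nu_i\Big)^{1/2}\Big(\frac1{\pi^r}\int_K\frac{\|F\|^2}{\|\Phi\|^{2r}}\,dV\Big)^{1/2}.$$

*Proof.* Let $Z_i=\{\sigma_i=0\}$. The growth condition and Riemann's extension theorem show that
$$\Omega=F\otimes Q_1^{-1}\otimes\cdots\otimes Q_r^{-1}\,dx_1\wedge\cdots\wedge dx_r$$
is holomorphic on $K\setminus\bigcup_iZ_i$, including the points at infinity.

Call a Lipschitz function $\varphi_i$ on $\mathbb X_r$ *admissible* if it equals $1$ near $Z_i$ and vanishes on $\{\sigma_i\ge\delta'\}$ for some $\delta'<\delta$. For admissible functions set
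$$\mathcal I=\Big(\frac{-1}{\pi}\Big)^r\int_K\det\Big[\frac{\partial\varphi_i}{\partial\bar x_k}\Big]\,F\otimes Q_1^{-1}\otimes\cdots\otimes Q_r^{-1}\,dV .$$
This is a fixed multiple of $\int_K\bar\partial\varphi_1\wedge\cdots\wedge\bar\partial\varphi_r\wedge\Omega$, whose integrand has compact support in $K\setminus\bigcup_iZ_i$.

Replacing $\varphi_1$ by another admissible function $\tilde\varphi_1$ changes this integrand by the exterior derivative of
$$(\tilde\varphi_1-\varphi_1)\,\bar\partial\varphi_2\wedge\cdots\wedge\bar\partial\varphi_r\wedge\Omega .$$
This form also has compact support in $K\setminus\bigcup_iZ_i$. By Stokes' theorem, applied after mollification, $\mathcal I$ does not change. The same holds for the other indices.

To evaluate $\mathcal I$, let $\phi$ be a smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $N>0$ be smooth on $\mathbb C^r$, equal to $1$ on a ball containing all solutions and to $\|\Phi\|$ outside a larger ball. For small $\epsilon$, the functions
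$$\varphi_i=\phi\big(|\det Q_i|/(\epsilon N^{n_i})\big)$$
are admissible, and their supports intersect only near the solutions. There we use $p_i=\det Q_i$ as coordinates. The Cauchy–Pompeiu formula in each $p_i$, together with (5), gives
$$\mathcal I=\sum_xF(x)\otimes\mathcal R(x).$$

To estimate $\mathcal I$, note that $\int_0^{\pi/4}3\tan\vartheta\,d\vartheta=\frac32\log2>1$. Hence there is a smooth function $h$, equal to $1$ near $0$ and to $0$ near $[\pi/4,\pi/2]$, with $|h'(\vartheta)|\le3\tan\vartheta$. The functions $\varphi_i=h(\vartheta_i)$ are admissible and satisfy $|h'(\vartheta_i)|\le3\sigma_i/\delta$. Since $\|Q_i^{-1}\|=1/(\sigma_i\|\Phi\|)$,
$$\|\mathcal I\|\le\Big(\frac3\delta\Big)^r\frac1{\pi^r}\int_K\frac{\|F\|}{\|\Phi\|^r}\Big|\det\Big[\frac{\partial\vartheta_i}{\partial\bar x_k}\Big]\Big|\,dV.$$
The Cauchy–Schwarz inequality and Proposition 2 finish the proof. ∎

Both applications use the same weight integral.

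**Proposition 4.** *We have $\displaystyle \pi^{-m}\int_{\mathbb C^m}\|\Phi_\alpha\|^2\|\Phi_\beta\|^2\,\|\Phi_{\tau'}\|^{-2d}\,dV\le2^m$.*

*Proof.* The integral factors over the variables. Put $t=|x_k|^2$ and $S_j=1+t+\cdots+t^j$. For every integer $a\ge1$,
$$S_{a\tau_k-1}=S_{\tau_k-1}\,(1+t^{\tau_k}+\cdots+t^{(a-1)\tau_k})\le S_{\tau_k-1}S_{\tau_k}^{a-1}.$$
Apply this with $a=k$ and $a=d-k$. The $k$th factor is then at most
$$\int_0^\infty(S_{\tau_k-1}/S_{\tau_k})^2\,dt\le\int_0^\infty\min\{1,t^{-2}\}\,dt=2.\qquad∎$$

## 4. Theory for the Tensor Dixon Resultant

### 4.1. The Smallest Singular Value

We return to $d$ matrix polynomials in $m=d-1$ variables. The inverse of their Dixon matrix is a sum of residues.

**Proposition 5.** *Suppose that $Q_1,\dots,Q_m$ are in general position and that $Q_d$ is invertible at each of their solutions. Then $D(Q)$ is invertible, and*
$$D(Q)^{-1}=\sum_x\Phi_\alpha(x)\Phi_\beta(x)^\top\otimes\mathcal R(x)\otimes Q_d(x)^{-1},$$
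*where the sum is over the solutions of the first $m$ equations.*

*Proof.* For each such solution form the block columns
$$V_x=\Phi_\alpha(x)\otimes v_1\otimes\cdots\otimes v_m\otimes I_{n_d},\qquad W_x=\Phi_\beta(x)\otimes w_1\otimes\cdots\otimes w_m\otimes I_{n_d}.$$
Let $s$ and $t$ be two solutions. Take the $v_i$ at $s$ and the $w_i$ at $t$, and contract the first $m$ rows of (3) with these vectors. Only the last entry of the first column survives, so
$$W_t^\top D(Q)V_s=\det\big[w_i^\top H_{ik}v_i\big]_{i,k\le m}\;Q_d(s).$$
By the second identity in (3), the scalar matrix on the right annihilates $s-t$. Its determinant is therefore zero for $s\ne t$, and it equals $\det J(s)$ for $s=t$.

There are $m!\,\tau_1\cdots\tau_m\,n_1\cdots n_m$ solutions, so the matrices $V=[V_x]_x$ and $W=[W_x]_x$ are square. We have shown that $W^\top D(Q)V$ is block diagonal, with invertible blocks $\det J(x)\,Q_d(x)$. Inverting gives the formula. ∎

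Set $\bar\tau=\max_k\tau_k$ and
$$C_0=\Big(\frac3{\sqrt2}\Big)^{m}\sqrt{m!\,\tau_1\cdots\tau_m}\ \le\ \Big(\tfrac32\sqrt{d\bar\tau}\Big)^{m},$$
where we used $m!\le(d/2)^m$.

**Theorem 1.** *Let $Q_1,\dots,Q_d$ be any square matrix polynomials of multidegree at most $\tau'$ with $\|Q_i\|\le1$, and let $\eta=\eta(Q)$. Then*
$$\frac{\eta^d}{C_0\prod_{i=1}^{m}\min\{\sqrt{n_i},\,1/\eta\}}\ \le\ \sigma_{\min}(D(Q))\ \le\ C_1\eta,$$
*where $C_1$ depends only on $d$ and $\tau'$. In particular, for a normalized PMEP the same bounds hold for $\sigma_{\min}(R(y))/b(y)^d$, with $\eta=\eta(y)$.*

*Proof.* For the lower bound we may assume $\eta>0$. Both sides are continuous in the coefficients. By Proposition 1, we may also assume that $Q_1,\dots,Q_m$ are in general position.

Let $K=\{\max_{i\le m}\sigma_i<\eta\}$. By the definition of $\eta$, we have $\sigma_d\ge\eta$ on $K$. Thus $F=\Phi_\alpha\Phi_\beta^\top\otimes Q_d^{-1}$ is holomorphic on $K\cap\mathbb C^m$, and
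$$\|F\|\le\frac{\|\Phi_\alpha\|\,\|\Phi_\beta\|}{\eta\,\|\Phi_{\tau'}\|}.$$
Since $\alpha_k+\beta_k-\tau_k=m\tau_k-2$, the growth condition of Proposition 3 holds with $r=m$. Reordering Kronecker factors does not affect norms. Propositions 5, 3, and 4, with $\delta=\eta$, therefore give
$$\|D(Q)^{-1}\|\le\Big(\frac3{2\eta}\Big)^m\Big(m!\prod_{k\le m}\tau_k\prod_{i\le m}\nu_i\Big)^{1/2}\,\frac{2^{m/2}}{\eta},$$
which is the lower bound.

For the upper bound, $D(Q)$ is a sum of Kronecker products of one fixed scalar matrix and one coefficient of each $Q_i$. The scalar matrices and the number of terms depend only on $d$ and $\tau'$. Hence $D$ is Lipschitz on $\{\|Q_i\|\le2\}$, with a constant $C_1$ independent of the sizes. For any finite $x$, a perturbation of norm $\max_i\sigma_i(x)\le1$ makes all the $Q_i(x)$ singular. By (4), it makes $D$ singular. Take the infimum over $x$.

The last assertion follows by taking $Q_i=P_i(\cdot,y)/b(y)$. ∎

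The qualitative content of the theorem settles the conjecture of [8].

**Corollary 1.** *For every $d$, the matrix $R(y)$ is singular if and only if $y$ is the last coordinate of a solution in $\mathbb X_d$. For a generic PMEP, $R$ is a nonsingular matrix polynomial, and each of its finite eigenvalues comes from a finite solution.*

*Proof.* By Theorem 1, $R(y)$ is singular exactly when $\eta(y)=0$. By Proposition 1, a generic PMEP has finitely many solutions, all of them finite. ∎

### 4.2. Guarantees for the Solver

We model the errors in constructing $R$ and solving its eigenproblem by a matrix polynomial $E$ of degree at most $d\tau_d$, with $\|E\|\le\varepsilon$. With $n=\max_in_i$, define
$$\delta_\varepsilon=\min\Big\{\big(C_0\,n^{m/2}\varepsilon\big)^{1/d},\ (C_0\varepsilon)^{1/(2d-1)}\Big\}.$$
The estimate for $C_0$ gives
$$\delta_\varepsilon\le\tfrac32\min\big\{(d\bar\tau n)^{1/2}\varepsilon^{1/d},\ (d\bar\tau)^{1/4}\varepsilon^{1/(2d-1)}\big\}.$$
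These constants are polynomial in $d$ and $\bar\tau$, although the size of $R$ grows exponentially with $d$.

**Corollary 2.** *Let $\|P_i\|\le1$ and $\|E\|\le\varepsilon$.*

1. *If $R(\hat y)+E(\hat y)$ is singular, then $\eta(\hat y)\le\delta_\varepsilon$.*
2. *If $\eta>\delta_\varepsilon$ on a circle $\Gamma$, then $R$ and $R+E$ have the same number of eigenvalues inside $\Gamma$, counted with multiplicity.*
3. *Suppose also that this number is one, and let $V$ be the eigenvector of $R$. Then a unit eigenvector $\hat V$ of $R+E$, for its eigenvalue $\hat y$ inside $\Gamma$, satisfies*
$$\operatorname{dist}(\hat V,\operatorname{span}V)\le C_0\,n^{m/2}\,b(\hat y)^d\,\varepsilon\,/\,(\min\nolimits_\Gamma\eta)^d .$$

*Proof.* We have $\|E(y)\|\le\varepsilon\|\Phi_{d\tau_d}(y)\|\le\varepsilon\,b(y)^d$. In part 1 this gives $\sigma_{\min}(R(\hat y))/b(\hat y)^d\le\varepsilon$, and Theorem 1 applies.

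By part 1, $\det(R+tE)$ has no zero on $\Gamma$ for $0\le t\le1$. Part 2 follows from the argument principle.

For part 3, let $\Pi$ be the orthogonal projector onto $V^\perp$. The only pole of $R^{-1}$ inside $\Gamma$ is simple, and its residue has range $\operatorname{span}V$. Hence $\Pi R^{-1}$ is holomorphic in the disk. Theorem 1 and the maximum principle bound it by $C_0n^{m/2}/(\min_\Gamma\eta)^d$. Finally, $\Pi\hat V=-(\Pi R^{-1})(\hat y)\,E(\hat y)\hat V$. ∎

For a finite solution, $V$ is the block Vandermonde vector in (4). Part 3 therefore controls the vector from which the remaining coordinates are extracted.

### 4.3. Operator Determinants and the Sylvester Equation

Let $L_i(\xi)=\sum_{j=0}^m\xi_jA_{ij}$, $1\le i\le d$, be matrix linear forms. Put
$$\Delta(L)=\det{}_\otimes[A_{ij}],\qquad \eta_{\rm lin}(L)=\min_{\|\xi\|=1}\max_i\sigma_{\min}(L_i(\xi)).$$

Define scalar polynomials $g_0,\dots,g_m$ by $\prod_{k\le m}(1+tx_k^{\tau_k})=\sum_jg_j(x)t^j$. They have no common zero on $\mathbb X_m$. Therefore $\|g(x)\|\ge c\|\Phi_{\tau'}(x)\|$ for some $c=c(d,\tau')>0$, and the scalar Dixon matrix $D(g)$ is invertible by Theorem 1. For $Q_i=L_i\circ g$, the fact that $\det_\otimes$ is multilinear and alternating in the columns gives
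$$D(Q)=D(g)\otimes\Delta(L),\qquad\text{while}\qquad \eta(Q)\ge c\,\eta_{\rm lin}(L). \tag{8}$$

**Corollary 3.** *There is $c_d>0$ such that, whenever $\|[A_{i0},\dots,A_{im}]\|\le1$ for all $i$,*
$$\sigma_{\min}(\Delta(L))\ \ge\ \frac{c_d\,\eta_{\rm lin}^d}{\prod_{i\le m}\min\{\sqrt{n_i},\,1/\eta_{\rm lin}\}}.$$

*Proof.* Take $\tau'=(1,\dots,1)$ in (8), rescale $Q$ by a constant depending on $d$, and apply Theorem 1. Its lower bound is increasing in $\eta$. ∎

For a linear problem $(V_{i0}-\sum_jz_jV_{ij})v_i=0$, take
$$A_{i0}=\frac{V_{i0}-yV_{id}}{\sqrt{1+|y|^2}},\qquad A_{ij}=-V_{ij}\quad(1\le j\le m).$$
Then $\Delta(L)=\pm(\Delta_d-y\Delta_0)/\sqrt{1+|y|^2}$, where $\Delta_0$ and $\Delta_d$ are Atkinson's operator determinants. The number $\eta_{\rm lin}$ is the backward error of $y$, with solutions allowed in projective space. Thus parts 1 and 2 of Corollary 2 hold for the operator determinants method, with $1/c_d$ in place of $C_0$.

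The case $d=2$, $\tau_1=1$ concerns the Sylvester operator. Recall that
$$\operatorname{sep}(A,B)=\sigma_{\min}(A\otimes I-I\otimes B^\top),\qquad \operatorname{sep}_\lambda(A,B)=\min_x\max\{\sigma_{\min}(A-xI),\sigma_{\min}(B-xI)\}.$$

**Corollary 4.** *If $\|A\|,\|B\|\le1$ and $A$ is $n\times n$, then*
$$\operatorname{sep}(A,B)\ge\max\Big\{\frac{\operatorname{sep}_\lambda(A,B)^2}{11\sqrt n},\ \frac{\operatorname{sep}_\lambda(A,B)^3}{34}\Big\}.$$

*Proof.* Take $Q_1=(A-xI)/\sqrt2$ and $Q_2=(B^\top-xI)/\sqrt2$, so that $\sigma_{\min}(D(Q))=\operatorname{sep}/2$. We have $\operatorname{sep}_\lambda\le1$. Treating $|x|\le2$ and $|x|>2$ separately gives $\eta(Q)\ge\operatorname{sep}_\lambda/\sqrt{10}$. Apply Theorem 1 with $C_0=3/\sqrt2$. ∎

## 5. Singular Polynomial Eigenvalue Problems

A singular resultant is handled in [8] by the projection method of [12]. This replaces $R$ by a nonsingular matrix polynomial $T\approx URZ$, with constant matrices $U$ and $Z$. In exact arithmetic, the rank drops of singular resultants have been studied for scalar systems [3] and for linear two-parameter problems [13].

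With errors present, some hypothesis is needed, since arbitrarily small perturbations can destroy the eigenvalues of a singular pencil [14]. We require only that $ZT^{-1}U$ be an approximate generalized inverse of $R$ on one circle. Multiplicities of solutions are those of the system $\det P_i=0$.

**Theorem 2.** *Let $P$ be any PMEP with $\|P_i\|\le1$. Let $K$ be a bounded union of components of $\{z\in\mathbb C^d:\max_i\sigma_i(z)<\delta\}$. Suppose that $K$ contains $\mu$ solutions, counted with multiplicity, and that $|z_d-y_0|\le\rho/2$ on $K$.*

*Let $T$ be a square matrix polynomial that is invertible on $\Gamma=\{|y-y_0|=\rho\}$, and put $Y=ZT^{-1}U$ for constant matrices $U,Z$. If*
$$\max_{\Gamma}\|R-RYR\|\ <\ \theta:=\Big(\frac{\sqrt2\,\delta}{3}\Big)^{d}\Big(d!\prod_{k=1}^d\tau_k\prod_{i=1}^d\min\{n_i,\delta^{-2}\}\Big)^{-1/2}, \tag{9}$$
*then $T$ has at least $\mu$ eigenvalues inside $\Gamma$, counted with multiplicity.*

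*Proof.* We first reduce to general position. The solutions in $K$ form a compact analytic set, so there are finitely many. Choose $\delta'<\delta$ so close to $\delta$ that (9) still holds with $\delta'$. Let $\tilde P$ be a normalized system in general position that is sufficiently close to $P$. Its $\delta'$-sublevel set lies in the $\delta$-sublevel set of $P$, and so meets $K$ in a union of components. That union contains exactly $\mu$ solutions of $\tilde P$, because total multiplicity is conserved. Inequality (9) persists for $\tilde P$ with the same $Y$. We may therefore assume that $P$ is in general position.

Let $(x_l,y_l)$, $1\le l\le\mu$, be the solutions in $K$. Let $V_l$ and $W_l$ be the right and left vectors in (4), and put $c_l=\det J(x_l,y_l)$. Contracting (3) at $s=t=x_l$ gives
$$W_l^\top R(y)V_l=(-1)^m\det\big[w_i^\top P_iv_i,\ w_i^\top\partial_1P_iv_i,\ \dots,\ w_i^\top\partial_mP_iv_i\big]_i,$$
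with the entries evaluated at $(x_l,y)$. The first column vanishes at $y=y_l$. Differentiating it and moving it to the last position, as in the scalar computation of [15], shows that
$$W_l^\top R(y)V_l=c_l(y-y_l)+O((y-y_l)^2). \tag{10}$$

Define
$$G(y)=\sum_{l=1}^\mu\frac{V_lW_l^\top}{c_l(y-y_l)}.$$
For $y\in\Gamma$, apply Proposition 3 with $r=d$ and $F(x,z_d)=\Phi_\alpha(x)\Phi_\beta(x)^\top/(y-z_d)$. On $K$ we have $|y-z_d|\ge\rho/2$ and $\|\Phi_\tau\|\ge\|\Phi_{\tau'}\|$, and $z_d$ ranges over a set of area at most $\pi\rho^2/4$. Proposition 4 therefore gives $\pi^{-d}\int_K\|F\|^2\|\Phi_\tau\|^{-2d}\,dV\le2^m$. It follows that
$$\max_\Gamma\|G\|\le1/\theta. \tag{11}$$

Let $\mathcal U$ be the $\mu$-dimensional space spanned by the functions $V_l/(y-y_l)$. By (4), $GR$ is a polynomial, and so is $Ru$ for each $u\in\mathcal U$. For $j\neq l$, the polynomial $W_j^\top R(y)V_l$ vanishes at the distinct points $y_j$ and $y_l$. Together with (10), this shows that $GRu-u$ is a polynomial.

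Suppose that $T$ has fewer than $\mu$ eigenvalues inside $\Gamma$. Consider the vector functions holomorphic on the closed disk, modulo the image of $T$. By the Smith form, this quotient has dimension equal to the number of those eigenvalues. Hence some nonzero $u\in\mathcal U$ has $URu$ in the image of $T$, so that $YRu$ is holomorphic. For this $u$,
$$G(R-RYR)u=GRu-(GR)(YRu)=u+(\text{a function holomorphic on the disk}).$$
The function $u$ has all its poles inside $\Gamma$ and vanishes at infinity. It is therefore orthogonal in $L^2(\Gamma)$ to the holomorphic term. By (9) and (11),
$$\|u\|_{L^2(\Gamma)}\le\|G(R-RYR)u\|_{L^2(\Gamma)}<\|u\|_{L^2(\Gamma)},$$
a contradiction. ∎

Every isolated finite solution lies in such a set $K$. Take a ball around it with no other solution in its closure, and let $\delta$ be the minimum of $\max_i\sigma_i$ on the boundary sphere.

The residual in (9) has a simple form in the two standard cases.

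- **Projection.** Suppose that $URZ$ is nonsingular, with size equal to the normal rank of $R$. Then $Y_0=Z(URZ)^{-1}U$ satisfies $RY_0R=R$. For $T=U(R+E)Z$ we have $Y=Y_0-Y_0EY$, so $R-RYR=RY_0\,E\,YR$.
- **Perturbation.** For $T=R+E$ and $U=Z=I$, we have $R-RYR=E-EYE$.

Taking $E=0$ in the first case and letting the circle shrink shows that exact projection retains the last coordinate of every isolated finite solution of every PMEP.

## 6. Worst-Case Problems

We now show that Corollary 2 cannot be improved. The examples have eigenvalues on a square grid, with residues of alternating sign. The signs keep the resolvent of each equation small, but they reinforce each other in the inverse of the resultant.

In this section, $\lesssim$ hides constants that depend only on $d$ and $\tau$.

### 6.1. A Grid With Alternating Residues

For an even integer $k\ge2$, let $\mathcal G_k=\{p+\mathrm iq:\ p,q\in\{0,\dots,k-1\}\}$. Put $\chi(p+\mathrm iq)=(-1)^{p+q}$ and
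$$f_k(\zeta)=\sum_{g\in\mathcal G_k}\frac{\chi(g)}{g-\zeta}.$$
Group the grid into $2\times2$ blocks. A block at distance $t\ge1$ from $\zeta$ contributes a mixed second difference of size $O(t^{-3})$, and these contributions are summable. Only boundedly many blocks are closer, and every grid point other than a nearest one $g_*$ is at distance at least $1/2$ from $\zeta$. Hence there is an absolute constant $C_2$ with
$$\Big|f_k(\zeta)-\frac{\chi(g_*)}{g_*-\zeta}\Big|\le C_2. \tag{12}$$
Fix $\gamma=1/(C_2+3)$.

We give $\mathbb C^{\mathcal G_k}$ the Hilbert norm
$$\|u\|^2=\sum_q\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_pu_{p+\mathrm iq}e^{\mathrm ipt}\Big|^2\varrho(t)\,dt,\qquad\varrho(t)=|\tan(t/2)|^{1/2}.$$
Operators on this space become matrices after choosing an orthonormal basis. Let $N$ be multiplication by $g$, let $\mathbf 1$ be the all-ones vector, and let $\ell(u)=\sum_g\chi(g)u_g$.

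**Proposition 6.** *We have $\|N\|\lesssim k$ and $\|\mathbf 1\|,\|\ell\|\lesssim k^{3/4}$. If $\operatorname{dist}(\zeta,\mathcal G_k)\ge\gamma/(2m)$, then*
$$\|(N-\zeta)^{-1}\|,\quad\|(N-\zeta)^{-1}\mathbf 1\|,\quad\|\ell(N-\zeta)^{-1}\|,\quad|\ell(N-\zeta)^{-1}\mathbf 1|\ \lesssim\ 1 .$$

*Proof.* Different rows $q$ are orthogonal. We use three facts about the norm.

(a) The weight $\varrho$ is a Muckenhoupt $A_2$ weight, so Fourier partial sums are uniformly bounded on $L^2(\varrho)$ [20]. By summation by parts, multiplication of a row by a sequence has norm $\lesssim$ the supremum plus the total variation of that sequence.

(b) The indicator of an interval of $j$ points in a row has norm $\lesssim j^{1/4}$. Indeed, its Fourier sum is bounded by $\min\{j,\pi/|t|\}$, while $\varrho$ is integrable and is $O(|t|^{1/2})$ near $0$.

(c) Since $\varrho(\pi-t)=1/\varrho(t)$, Parseval's identity and the Cauchy–Schwarz inequality give $|\sum_g\chi(g)a_gu_g|\le\|a\|\|u\|$.

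The first three bounds follow from (a), (b), and (c), respectively.

Now fix a row $q$ and put $\lambda=1+|q-\operatorname{Im}\zeta|$. Then $|g-\zeta|\gtrsim\lambda+|p-\operatorname{Re}\zeta|$ on this row. For each $j\ge0$, the points where the right side lies in $[2^j\lambda,2^{j+1}\lambda)$ form at most two intervals, each of length $\lesssim2^j\lambda$. On each interval, the sequence $1/(g-\zeta)$ has supremum and variation $\lesssim(2^j\lambda)^{-1}$. Summing over $j$ and using (a) bounds $\|(N-\zeta)^{-1}\|$.

By (a) and (b), row $q$ of $(N-\zeta)^{-1}\mathbf 1$ has norm $\lesssim\sum_j(2^j\lambda)^{-3/4}\lesssim\lambda^{-3/4}$. The squares of these bounds are summable over $q$, uniformly in $\zeta$. Fact (c) then bounds $\|\ell(N-\zeta)^{-1}\|$. The last quantity is $|f_k(\zeta)|$, which is bounded by (12). ∎

### 6.2. Sharpness of the Bounds

**Proposition 7.** *For $n\ge4d^2$ and $0<\delta\le1/2$, there are $n\times n$ linear forms $L_1,\dots,L_d$, with coefficients of norm $\lesssim1$, such that*
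$$\eta_{\rm lin}(L)\gtrsim\delta,\qquad \sigma_{\min}(\Delta(L))\lesssim\frac{\delta^d}{\min\{\sqrt n,1/\delta\}^{m}}.$$

*Proof.* Let $k$ be the largest even integer not exceeding $\min\{\sqrt n/d,\,1/\delta\}$. Then $k\ge2$, $k\gtrsim\min\{\sqrt n,1/\delta\}$, and $m^2k^2+2\le n$. Put $\kappa=(k\delta)^{-1/2}\ge1$.

*The pencils.* Given a grid $\mathcal G$ and real numbers $s,a$, set $T=(N+s)/k$ and
$$M(z)=\begin{bmatrix}\delta(a-z)&-\delta\kappa(a-z)\,\ell&0\\0&T-z&-\delta\kappa(a-z)\mathbf 1\\0&0&\delta(a-z)\end{bmatrix}.$$
We use two such pencils:

- $M(z)=A-zB$, with $(\mathcal G,s,a)=(\mathcal G_k,\,0,\,-d)$;
- $M'(z)=A'-zB'$, with $(\mathcal G,s,a)=(\mathcal G_{mk},\,\gamma,\,d)$.

Their coefficients have norm $\lesssim1$, because $\delta\kappa k^{3/4}=(\delta^2k)^{1/4}\le1$. The matrices $B$ and $B'$ are invertible. Back substitution gives
$$M(z)^{-1}=\begin{bmatrix}\kappa\ell\\I\\0\end{bmatrix}(T-z)^{-1}\begin{bmatrix}0&I&\kappa\mathbf 1\end{bmatrix}+\frac{\operatorname{diag}(1,0,1)}{\delta(a-z)}, \tag{13}$$
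and the same formula holds for $M'$.

We pad each pencil to size $n$ by a direct sum with $\delta(a-z)I$, which affects only the last term of (13). By the *corner entry* we mean the upper right entry of the displayed $3\times3$ block. For the two inverses it equals $\delta^{-1}f_k(kz)$ and $\delta^{-1}f_{mk}(kz-\gamma)$.

Let $\Sigma$ be the set of $z$ with $|z-a|<1$ or $\operatorname{dist}(kz-s,\mathcal G)<\gamma/(2m)$, for the parameters of $M$. Define $\Sigma'$ in the same way for $M'$. Since $k\le\kappa k\le\kappa^2k=1/\delta$, Proposition 6 and (13) give $\|M(z)^{-1}\|\lesssim1/\delta$ outside $\Sigma$. The maximum principle for $zM(z)^{-1}$ outside a large fixed circle improves this to
$$\sigma_{\min}(M(z))\gtrsim\delta(1+|z|),\qquad z\notin\Sigma. \tag{14}$$
The same holds for $M'$ outside $\Sigma'$. Define
$$L_i(\xi)=\xi_0A-\xi_iB\quad(i\le m),\qquad L_d(\xi)=\xi_0A'-(\xi_1+\cdots+\xi_m)B'.$$

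*The backward error is large.* We claim that $z_1,\dots,z_m\in\Sigma$ implies $z=\sum_iz_i\notin\Sigma'$. Every $z_i$ has real part less than $1$, so $|z-d|>1$. If some $z_i$ is within distance $1$ of $-d$, then $\operatorname{Re}z<-1$, and the claim follows. Otherwise $kz$ is within $\gamma/2$ of a Gaussian integer. Then $kz-\gamma$ is at distance at least $\gamma/2$ from every Gaussian integer, which proves the claim.

Let $\xi=(1,z_1,\dots,z_m)$. If the largest $|z_i|$ exceeds $d+1$, then that $z_i$ is outside $\Sigma$, and we apply (14) to it. Otherwise $\|\xi\|\lesssim1$, and by the claim (14) applies to at least one of the $d$ equations. In both cases $\max_i\sigma_{\min}(L_i(\xi))\gtrsim\delta\|\xi\|$. Homogeneity and continuity give $\eta_{\rm lin}\gtrsim\delta$.

*The operator determinant is nearly singular.* By (13), all poles of $M^{-1}$ are simple. Thus $B^{-1}A$ is diagonalizable, and
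$$M(z)^{-1}=\sum_\lambda\frac{Z_\lambda}{\lambda-z},\qquad Z_\lambda=\Pi_\lambda B^{-1},$$
where the $\Pi_\lambda$ are its spectral projectors. Expanding the block determinant gives
$$\Delta(L)=\pm(B\otimes\cdots\otimes B\otimes B')\Big(I\otimes\cdots\otimes I\otimes B'^{-1}A'-\sum_{i\le m}(B^{-1}A)_{(i)}\Big),$$
where the subscript $(i)$ denotes action on the $i$th factor. Consequently,
$$\Delta(L)^{-1}=\pm\sum_{\lambda_1,\dots,\lambda_m}Z_{\lambda_1}\otimes\cdots\otimes Z_{\lambda_m}\otimes M'(\lambda_1+\cdots+\lambda_m)^{-1}.$$

The corner entry of $Z_\lambda$ is $\chi(g)/(k\delta)$ for $\lambda=g/k$, and it is zero for $\lambda=-d$. Taking the corner in every factor, we find an entry of $\pm\Delta(L)^{-1}$ equal to
$$\frac1{k^m\delta^d}\sum_{g_1,\dots,g_m\in\mathcal G_k}\chi(g)\,f_{mk}(g-\gamma),\qquad g=g_1+\cdots+g_m\in\mathcal G_{mk}.$$
By (12), each of the $k^{2m}$ summands has real part at least $1/\gamma-C_2\ge1$. Therefore $\|\Delta(L)^{-1}\|\ge k^m\delta^{-d}$. ∎

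Transferring these forms to a PMEP proves sharpness for every choice of degrees.

**Theorem 3.** *For every $d\ge2$ and every multidegree $\tau$, there are $c,\varepsilon_0>0$ with the following property. For all $n\ge4d^2$ and $0<\varepsilon\le\varepsilon_0$, there is a PMEP with $n\times n$ coefficients and $\|P_i\|\le1$, and a constant matrix $E$ with $\|E\|\le\varepsilon$, such that:*

1. *$\|R\|\ge c$, and both $R$ and $R+E$ are nonsingular matrix polynomials;*
2. *$0$ is an eigenvalue of $R+E$, and*
$$\eta(0)\ \ge\ c\min\big\{n^{(d-1)/(2d)}\varepsilon^{1/d},\ \varepsilon^{1/(2d-1)}\big\}.$$

*The same statement holds for linear problems, with $\Delta_d-y\Delta_0$ in place of $R$ and $\eta_{\rm lin}$ in place of $\eta$.*

*Proof.* Take $L$ from Proposition 7 and $g$ from Section 4.3. Set
$$P_i(x,y)=c_1\big(L_i(g(x))+y^{\tau_d}g_{i-1}(x)I\big),$$
where $c_1=c_1(d,\tau)>0$ ensures that $\|P_i\|\le1$. The leading coefficient of $R$ is the invertible matrix $c_1^dD(g)\otimes I$, which gives part 1.

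By (8), we have $\eta(0)\gtrsim\delta$ and
$$\sigma_{\min}(R(0))\le C\max\{\delta^dn^{-m/2},\ \delta^{2d-1}\}$$
for some $C=C(d,\tau)$. Choose
$$\delta=\min\big\{(\varepsilon n^{m/2}/C)^{1/d},\ (\varepsilon/C)^{1/(2d-1)}\big\}.$$
This is at most $1/2$ if $\varepsilon_0$ is small enough. Then $\sigma_{\min}(R(0))\le\varepsilon$, so a rank-one matrix $E$ of norm at most $\varepsilon$ makes $R(0)+E$ singular.

For the linear statement, use the equations $c_1L_i(1,x)$ for $i\le m$ and $c_1(L_d(1,x)-yI)$. Then $\Delta_d=\pm c_1^d\Delta(L)$, and $\Delta_0=\pm c_1^d\,B\otimes\cdots\otimes B\otimes I$ is invertible with norm at least $c_1^d$. The same choice of $\delta$ applies. ∎

Theorem 3 establishes the sharpness of the lower bounds in Theorem 1 and Corollary 3. The examples use pencils with $B\neq I$, so we do not claim that Corollary 4 is sharp. Nor do we claim that the threshold in Theorem 2 is optimal.

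## References

1. F. V. Atkinson, *Multiparameter Eigenvalue Problems*, Academic Press, 1972.
2. C. Beattie, Galerkin eigenvector approximations, arXiv:math/9805028.
3. L. Busé, M. Elkadi, B. Mourrain, Generalized resultants over unirational algebraic varieties, *J. Symbolic Comput.* 29 (2000).
4. J. W. Demmel, Computing stable eigendecompositions of matrices, *Linear Algebra Appl.* 79 (1986).
5. A. Dickenstein, I. Z. Emiris, Multihomogeneous resultant formulae by means of complexes, *J. Symbolic Comput.* 36 (2003).
6. E. Fricain, A. Hartmann, W. T. Ross, D. Timotin, Sharp estimates of the solutions to Bézout's polynomial equation and a corona theorem, preprint, 2023.
7. E. Graf, A. Townsend, Numerical instability of algebraic rootfinding methods, arXiv:2408.02805.
8. E. Graf, A. Townsend, A hidden variable resultant method for the polynomial multiparameter eigenvalue problem, arXiv:2503.22887.
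9. E. Graf, A. Townsend, A contour method for multiparameter eigenvalue problems, arXiv:2609.24943.
10. G. Heinig, The concepts of a Bezoutiant and a resultant for operator bundles, *Funct. Anal. Appl.* 11 (1977).
11. M. E. Hochstenbach, B. Plestenjak, Backward error, condition numbers, and pseudospectra for the multiparameter eigenvalue problem, *Linear Algebra Appl.* 375 (2003).
12. M. E. Hochstenbach, C. Mehl, B. Plestenjak, Numerical methods for eigenvalues of singular polynomial eigenvalue problems, preprint, 2024.
13. T. Košir, B. Plestenjak, On the singular two-parameter eigenvalue problem II, *Linear Algebra Appl.* 649 (2022).
14. M. Lotz, V. Noferini, Wilkinson's bus: weak condition numbers, with an application to singular polynomial eigenproblems, arXiv:1905.05466.
15. V. Noferini, A. Townsend, Numerical instability of resultant methods for multidimensional rootfinding, *SIAM J. Numer. Anal.* 54 (2016), 719–743.
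16. M. Passare, A calculus for meromorphic currents, *J. Reine Angew. Math.* 392 (1988).
17. H. Skoda, Application des techniques $L^2$ à la théorie des idéaux d'une algèbre de fonctions holomorphes avec poids, *Ann. Sci. École Norm. Sup.* 5 (1972).
18. J. M. Varah, On the separation of two matrices, *SIAM J. Numer. Anal.* 16 (1979).
19. J. Weyman, A. Zelevinsky, Determinantal formulas for multigraded resultants, *J. Algebraic Geom.* 3 (1994).
20. R. Hunt, B. Muckenhoupt, R. Wheeden, Weighted norm inequalities for the conjugate function and Hilbert transform, *Trans. Amer. Math. Soc.* 176 (1973).
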